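# A NOTE ON THE PRICE OF SUPERKERNELS IN DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

Let $R_n(K,f)$ be the expected $L_1$ error of the kernel estimate of a density $f$, with kernel $K$ and the best smoothing factor. Devroye (1992) showed that for certain analytic densities, a regular superkernel $L$ is asymptotically within a factor $\sqrt{\pi\int L^2}$ of every regular kernel, and that this factor can be brought arbitrarily close to one. We determine what this costs at other densities. If $K$ is a bounded symmetric density with finite variance, then

$$\inf_{L:\ \pi\int L^2\le 1+\varepsilon}\ \sup_f\ \limsup_{n\to\infty}\frac{R_n(L,f)}{R_n(K,f)}\sim\frac{4}{\pi^2(1-\inf\hat K)}\log\frac1\varepsilon\qquad(\varepsilon\downarrow0),$$

where $L$ ranges over superkernels and $f$ over densities with a finite moment of some order above one. Without the constraint on $\int L^2$, the infimum is exactly 2. A single unimodal, continuously differentiable density gives both lower bounds for all these $K$. If the competitors are themselves superkernels, similar losses occur at an entire density.

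**1. Introduction.** Let $X_1,\dots,X_n$ be independent observations from a density $f$ on the line. A *kernel* is a real integrable function with integral one. For a kernel $K$ and $h>0$, put $K_h(x)=K(x/h)/h$ and

$$f_{nh}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad J_n(K,f,h)=\mathbb E\int|f_{nh}-f|,\qquad R_n(K,f)=\inf_{h>0}J_n(K,f,h).$$

The last quantity is always positive [Devroye (1989)]. We compare two kernels through

$$\rho(L,K,f)=\limsup_{n\to\infty}\frac{R_n(L,f)}{R_n(K,f)}.$$

A *superkernel* is a kernel $L$ whose transform $\hat L(t)=\int e^{-itx}L(x)\,dx$ equals 1 on $[-1,1]$. Devroye (1992, Theorem 5) proved that $\rho(L,K,f)\le\sqrt{\pi\int L^2}$ for a class of analytic densities that includes the normal, under mild conditions on both kernels. The bound tends to one as $L$ approaches the nonintegrable function $S(x)=\sin x/(\pi x)$ in $L_2$. He therefore advised a nearly rectangular transform, and left open how wide its tails should be.

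Later comparisons have mostly used squared error. Politis and Romano (1999) prefer a trapezoid to the rectangle. Glad, Hjort and Ushakov (2007) prefer the rectangle, which also minimizes the bounds of Chacón, Montanero and Nogales (2007). Marron and Wand (1992) and Hansen (2005) compute the finite sample cost of high-order kernels for normal mixtures. In $L_1$, Devroye and Lugosi (2001, Chapter 17) treat rates and bandwidth selection for superkernels. We know of no earlier determination of the largest $L_1$ loss that a superkernel can cause.

Our main result, Theorem 1, shows that a factor $\sqrt{1+\varepsilon}$ on Devroye's class forces a factor of order $\log(1/\varepsilon)$ elsewhere, and identifies the constant. Theorem 2 gives the other end of the trade-off: even the safest superkernel can double the error of an ordinary kernel. Theorem 3 shows that no rate of decay of $\hat f$ can replace the hypotheses of Devroye's theorem. Like that theorem, these results concern kernels that do not vary with $n$, and the lower bounds are for a limit supremum. Section 6 gives two explicit densities for which smaller losses persist at all large $n$.

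Several of our tools are classical. Comparing biases by dividing $1-\hat L$ by $1-\hat K$ is the method of Boman and Shapiro (1971). The number $4/\pi^2$ comes from the Lebesgue constants [Zygmund (1959), Chapter II]. Superposing perturbations on separated scales is the usual route to individual lower bounds, as in Devroye (1983). A factor 2 is also known as a lower bound in agnostic density estimation [Chan, Diakonikolas, Servedio and Sun (2014)]. Bounds of that kind rest on indistinguishable densities, so they do not apply when $h$ is chosen with knowledge of $f$. Here one density must defeat every $h$.

**2. The price of a superkernel.** As in Devroye (1992), $M$ is the class of functions $g$ with $\int(1+|x|)^p|g|<\infty$ for some $p>1$. We call a kernel *standard* if it is symmetric and bounded and $\int x^2|K|<\infty$. Define

$$P(L,K)=\sup_{f\in M}\rho(L,K,f),\qquad \mathcal L_\varepsilon=\Big\{\text{superkernels }L:\ \pi\int L^2\le1+\varepsilon\Big\}.$$

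We call $P(L,K)$ the *price* of using $L$ in place of $K$.

In Section 4 we construct a unimodal density $f_U$ on $[-1,1]$ whose derivative is Hölder continuous of every order less than one. It does not depend on any kernel.

THEOREM 1. *Let $K$ be a standard kernel with $\hat K(t)\ne1$ for $t\ne0$, and put $\kappa=1-\inf_t\hat K(t)$. As $\varepsilon\downarrow0$,*

$$\inf_{L\in\mathcal L_\varepsilon}P(L,K)\ \sim\ \inf_{L\in\mathcal L_\varepsilon}\rho(L,K,f_U)\ \sim\ \frac4{\pi^2\kappa}\log\frac1\varepsilon .$$

THEOREM 2. *Let $K$ be a standard kernel whose transform is not identically 1 in any neighborhood of the origin. Then $\rho(L,K,f_U)\ge2$ for every superkernel $L$. Conversely, for each $\delta>0$ there is a superkernel $L$ such that*

$$R_n(L,f)\le(2+\delta)R_n(K,f)\quad\text{for all }n\text{ and all densities }f.$$

*In particular, the infimum of $P(L,K)$ over all superkernels is 2.*

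Let $\mathcal S$ be the class of symmetric superkernels that are Schwartz functions and whose transforms are nonincreasing on $[0,\infty)$.

THEOREM 3. *Let $\Omega$ be a positive nonincreasing function on $[0,\infty)$. There is a density $f_E$, bounded by a Schwartz function and with $|\hat f_E(t)|\le\Omega(|t|)$ for $|t|\ge1$, such that*

$$\sup_{K\in\mathcal S}\rho(L,K,f_E)\ge2\quad\text{for every superkernel }L,$$

$$\inf_{L\in\mathcal L_\varepsilon}\ \sup_{K\in\mathcal S}\rho(L,K,f_E)\ge\Big(\frac4{\pi^2}-o(1)\Big)\log\frac1\varepsilon\quad\text{as }\varepsilon\downarrow0 .$$

THEOREM 4. *Let $K$ be a standard kernel, and let $L$ be any kernel that is not of the form $K_\lambda$, $\lambda>0$. Then $\rho(L,K,f_U)>1$.*

REMARK 1. Theorems 1 and 2 apply to every nonnegative standard kernel. We have $\kappa=1$ for the normal kernel and $\kappa\approx1.086$ for Epanechnikov's kernel.

REMARK 2. Kernels of finite order. The proof of Theorem 2 also gives $\rho(L,K,f_U)\ge2$ when $K$ is standard, $1-\hat K(t)\sim c|t|^s$ with $c\ne0$, and $1-\hat L(t)=o(|t|^s)$ as $t\to0$. Thus any increase in the order of the kernel can double the error.

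REMARK 3. Smoothness. The density $f_U$ is nearly as smooth as possible. If $f$ has compact support and two continuous derivatives, a standard superkernel has bias $o(h^2)$ and error $o(n^{-2/5})$, which a kernel of order two cannot match [Devroye (1988)]. In Theorem 3, the choice $\Omega(t)=e^{-t^2}$ makes $f_E$ entire. This density meets all the tail conditions of Devroye's Theorem 5, so his conditions on the shape of $|\hat f|$ cannot simply be dropped.

REMARK 4. Theorem 4 says that no standard kernel is asymptotically dominated in $L_1$. Under mean integrated squared error, a kernel whose transform leaves $[0,1]$ can be improved for all densities at once [Cline (1988)].

REMARK 5. The body of Devroye (1992) also requires that $\hat L$ be integrable and that $|\hat L|<1$ off $[-1,1]$. Our lower bounds need neither condition. The superkernels in our upper bounds satisfy both in Theorem 1, and also in Theorem 2 when $K\ge0$ and $\hat K$ is integrable.

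**3. Upper bounds for the price.** The *bias* is $\|f-K_h*f\|_1$ and the *variation* is $\mathbb E\|f_{nh}-K_h*f\|_1$. The error $J_n$ is at most their sum. It is at least the bias, by Jensen's inequality, and hence at least half the variation. The following lemma collects facts of a familiar kind. It also holds along subsequences.

LEMMA 1. *Let $K$ be a kernel, $f$ a density and $h=h_n$.*

(i) *If $K$ is bounded, $f,K\in M$ and $h\to0$, the variation is at most $(\|K\|_2\int\sqrt f+o(1))/\sqrt{nh}$.*

(ii) *There is a constant $\gamma(K)>0$ such that $h\to0$ implies*
$$\liminf_{n\to\infty}\sqrt{1+nh}\,J_n(K,f,h)\ge\gamma(K)\int\min(f,\sqrt f).$$
*If also $nh\to\infty$, the integrand may be replaced by $\sqrt f$.*

(iii) *Suppose that $\hat K\ne1$ off the origin or that $f$ has compact support. If $J_n(K,f,h)\to0$, then $h\to0$ and $nh\to\infty$.*

PROOF. (i) The variation is at most $(nh)^{-1/2}\int\sqrt{(K^2)_h*f}$. For some $p>1$, the difference $d_h=(K^2)_h*f-\|K\|_2^2f$ tends to zero in $L_1$ with weight $(1+|x|)^p$. By the Cauchy–Schwarz inequality, $\int\sqrt{|d_h|}\to0$.

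(ii) Choose $\eta>0$ such that $\{|K|\ge2\eta\}$ has measure $\alpha>0$. Let $X_1',\dots,X_n'$ be an independent copy of the sample. For fixed $x$, let $N$ count the indices $i$ with

$$|K((x-X_i)/h)|\ge2\eta\quad\text{and}\quad|K((x-X_i')/h)|<\eta.$$

Then $N$ is binomial $(n,hv_h(x))$, where $v_h\to\alpha f$ in measure by the $L_1$ convergence of approximate identities. We symmetrize and use $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}$, first for a sum with random signs and then for $\sqrt N$. This gives

$$\mathbb E|f_{nh}(x)-f(x)|\ge\frac1{2n}\mathbb E\Big|\sum_i\big(K_h(x-X_i)-K_h(x-X_i')\big)\Big|\ge\frac{\eta\,\mathbb E\sqrt N}{2\sqrt3\,nh}\ge\frac\eta4\,\frac{v_h}{\sqrt{1+nhv_h}}.$$

Since $1+nhv_h\le(1+nh)\max(1,v_h)$, Fatou's lemma yields both claims with $\gamma(K)=(\eta/4)\min(\alpha,\sqrt\alpha)$.

(iii) A limit point $h_0\in(0,\infty]$ of $h$ would give $\hat f(t)(1-\hat K(h_0t))=0$ for all $t\ne0$, where $\hat K(\pm\infty)=0$. In the first case $\hat f$ would vanish off the origin. In the second, $f$ and $\hat f$ would both have compact support. Neither is possible, so $h\to0$. Now (ii) gives $nh\to\infty$. □

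Let $\theta$ be a smooth symmetric density that is positive exactly on $(-1,1)$. For $a>0$, define the superkernel $V^a$ by

$$\hat V^a=I_{[-1-a,\,1+a]}*\theta_a,\qquad V^a(x)=\frac{\sin((1+a)x)}{\pi x}\,\hat\theta(ax).$$

Its transform vanishes off $[-1-2a,1+2a]$, and $V^a\in\mathcal S\cap\mathcal L_{2a}$. Splitting the integral at $|x|=1/a$, and using that $|\sin|$ has mean $2/\pi$, we get

$$\|V^a\|_1\le\frac4{\pi^2}\log\frac1a+O(1)\qquad(a\downarrow0).\tag{1}$$

By the Cauchy–Schwarz inequality and Parseval's identity,

$$\|V^a\|_1^2\le2\Big(1+\frac1a\Big)\int\theta^2.\tag{2}$$

The right side of (2) is close to 1 if $a$ is large and $\theta$ is close in $L_2$ to the uniform density.

LEMMA 2. *Let $K$ be as in Theorem 1 and fix $r>0$. As $a\downarrow0$,*

$$P(V^a,K)\le\frac{4\log(1/a)}{\pi^2(1-\hat K(r))}+O(1).$$

PROOF. Write $L=V^a$, with $a\le1/2$. Since $K$ is standard, $\hat K$ is real and twice continuously differentiable, and $\hat K,\hat K'\in L_2$. Also $\hat K<1$ off the origin. Define an even function $k$ by

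$$k(u)=\frac{\hat K(ru)}{1-\hat K(ru)}\quad(|u|\ge1),\qquad k(u)=k(1)\quad(|u|\le1).$$

It is Lipschitz, and $k,k'\in L_2$. We have $1-\hat L(u)=m(u)(1-\hat K(ru))$, where

$$m=(1-\hat L)(1+k)=1-\frac{\hat L}{1-\hat K(r)}+q,\qquad q=k-(k-k(1))\hat L .$$

On the support of $\hat L$ we have $k-k(1)=O(a)$, while $\hat L'=O(1/a)$. So $\|q\|_2+\|q'\|_2=O(1)$. Since $\|g\|_1^2\le\pi\int(1+x^2)|g|^2$ for every $g$, the function $q$ is the transform of a function with $L_1$ norm $O(1)$. Hence $m$ is the transform of a measure of total variation

$$A\le\frac{\|L\|_1}{1-\hat K(r)}+O(1),$$

and for all $f$ and $h$,

$$\|f-L_{h/r}*f\|_1\le A\,\|f-K_h*f\|_1.$$

Let $f\in M$, and choose $h=h_n$ with $J_n(K,f,h)\sim R_n(K,f)$. This tends to zero by Lemma 1(i), so $h\to0$ and $nh\to\infty$. Parts (i) and (ii) of Lemma 1 now give

$$J_n(L,f,h/r)\le\Big(A+\frac{\sqrt r\,\|L\|_2}{\gamma(K)}+o(1)\Big)J_n(K,f,h).$$

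Since $\|L\|_2\le1$, the lemma follows from (1). □

The next construction is a variant of twicing [Stuetzle and Mittal (1979)].

LEMMA 3. *For every kernel $K$ and every $\delta>0$, there are a superkernel $L$ and an $r>0$ such that $J_n(L,f,h)\le(2+\delta)J_n(K,f,rh)$ for all $n$, $f$ and $h$.*

PROOF. By (2), choose $V=V^a$ with $\|V\|_1\le1+\delta/2$. Put

$$L=V+K_r-V*K_r.\tag{3}$$

Then $1-\hat L=(1-\hat V)(1-\hat K_r)$, so $L$ is a superkernel. Let $Y$ be an integrable function with $\hat Y=1$ on the support of $\hat V$, and put $Z=Y-Y*K_r$. As $r\to0$, $\|Z\|_1\to0$. For small $r$, therefore,

$$H=V*(Z+Z*Z+\cdots)$$

satisfies $\|H\|_1\le\delta/4$. Taking transforms shows that $H*K_r=V-V*K_r$.

Let $f_n$ and $g_n$ be the estimates based on $L_h$ and $K_{rh}$. Then $f_n=g_n+H_h*g_n$, and so

$$f_n-f=(g_n-f)+V_h*(f-\mathbb Eg_n)+H_h*(g_n-\mathbb Eg_n).$$

The expected norm of the right side is at most $(1+\|V\|_1+2\|H\|_1)J_n(K,f,rh)$. □

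REMARK 6. Squared error. The mean integrated squared error increases with $|1-\hat L|$ and with $|\hat L|$ at each frequency. For the kernel (3), these are at most $|1-\hat K_r|$ and $(1+\delta/4)|\hat K_r|$. For $V^a$ with $a\le1/2$, $K$ as in Theorem 1 and a small fixed $r$, they are at most constant multiples of $|1-\hat K_r|$ and $|\hat K_r|$, uniformly in $a$. Thus neither the factor 2 nor the logarithm appears in $L_2$.

**4. Two unfavorable densities.** The idea behind the lower bounds is to make the bias of $K$ consist of spikes that are too narrow to resolve with $n$ observations. Another kernel then has the same spikes in its bias, together with a diffuse part, and in $L_1$ the two contributions add. It is convenient to design the spikes on the circle $\mathbb R/2\pi\mathbb Z$.

A *measure* will be a finite real signed measure on the circle, with total variation $\|\mu\|$ and coefficients $\hat\mu(j)=\int e^{-ijx}d\mu$. A periodic function $g$ is identified with $g\,dx/(2\pi)$, so that $\|\cos\|=2/\pi$. We write $\Phi_N$ for the Fejér kernel, whose coefficients are $(1-|j|/N)_+$.

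For $g\in L_1(\mathbb R)$, let $W_bg$ be the image of $g\,dx$ under $x\mapsto x/b$ modulo $2\pi$. Its norm is at most $\|g\|_1$ and its coefficients are $\hat g(j/b)$. If $g$ is a Schwartz function with integral one, then

$$\|W_bg-1\|\le\sum_{j\ne0}|\hat g(j/b)|\le4b^2\|g''\|_1.\tag{4}$$

By approximation, $W_bL\to1$ in norm as $b\to0$, for every kernel $L$. We write $L_c*\mu$ for $(W_{1/c}L)*\mu$. This measure is absolutely continuous and has coefficients $\hat L(cj)\hat\mu(j)$. It is norm continuous in $c>0$ and has a norm limit as $c\to\infty$. Define

$$\Lambda(L,K)=\sup_{\mu,\ t>0}\ \frac{\inf_{c>0}\|\mu-L_c*\mu\|}{\|\mu-K_t*\mu\|},$$

where pairs with a zero denominator are excluded.

LEMMA 4. *There are densities $f_U$ and $f_E$, with the shape, smoothness and decay properties stated in Section 2, such that for every kernel $L$,*

$$\rho(L,K,f_U)\ge\Lambda(L,K)\quad\text{for all standard kernels }K,$$

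$$\rho(L,K,f_E)\ge\Lambda(L,K)\quad\text{for all standard superkernels }K.$$

PROOF. There are four steps.

STEP 1. *Construction.* List the real trigonometric polynomials with rational coefficients and no constant term as $p_1,p_2,\dots$, repeating each infinitely often. Given Schwartz densities $F_0$ and $\chi$, put

$$u_k(x)=a_k\chi(x)\big(p_k(x/b_k)-m_k\big),\qquad m_k=\int\chi(x)p_k(x/b_k)\,dx,$$

and let $F_k=F_{k-1}+u_k$ and $f=\lim F_k$. Note that $\int u_k=0$. With $a_0=1$, we choose the constants inductively so that

$$0<a_k,b_k\le1/k,\qquad\|u_k\|_1\le2^{-k}\min_{j<k}a_j.\tag{5}$$

For $f_U$, let $F_0$ be proportional to $\exp(-1/(1-x^2))$ on $(-1,1)$ and zero elsewhere, and let $\chi$ be supported in $[1/4,3/4]$. Put $a_k=k\|F_{k-1}''\|_1b_k^2$. If $b_k\to0$ with the earlier constants fixed, the supremum norms of $u_k$, $u_k'$ and $u_k''$ are $O(b_k^2)$, $O(b_k)$ and $O(1)$. A small enough $b_k$ therefore gives (5), together with

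$$|u_k'|\le2^{-k}|F_0'|,\qquad|u_k'(x)-u_k'(y)|\le2^{-k}|x-y|^{1-1/k}.$$

The limit vanishes off $[-1,1]$, is nondecreasing on $[-1,0]$ and is nonincreasing on $[0,1]$. So it is a unimodal density, and its derivative is Hölder continuous of every order less than one.

For $f_E$, let $F_0=\chi$ have its transform supported in $[-1,1]$. Inductively, $\hat F_{k-1}$ is supported in some $[-T_k,T_k]$ with $T_k\ge1$. Put $b_k=1/(2kT_k)$. Since $\hat u_k$ has compact support, a small enough $a_k$ gives (5), together with $|u_k|\le2^{-k}\chi$ and $|\hat u_k(t)|\le2^{-k}\Omega(|t|)$. Then $0\le f_E\le2\chi$, and $|\hat f_E(t)|\le\Omega(|t|)$ for $|t|\ge1$.

Let $f$ be either density, let $K$ be as in the corresponding statement, and fix $t>0$. Then

$$\|f-F_k\|_1+\|W_{b_k}F_{k-1}-1\|+\|F_{k-1}-K_{tb_k}*F_{k-1}\|_1=o(a_k).\tag{6}$$

Indeed, the first term is at most $2^{-k}a_k$ by (5). For $f_U$, the other two are $O(a_k/k)$, by (4) and Taylor's formula. For $f_E$, they vanish for large $k$.

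STEP 2. *The error with $K$.* Fix $p$ in the list and $\tau>0$. Let $k\to\infty$ through the indices with $p_k=p$, and put

$$n=n_k=\lceil1/(\tau^2a_k^2b_k)\rceil.$$

Since $W_{b_k}\chi\to1$, we have $m_k\to0$. For $h=tb_k$, the function $u_k-K_h*u_k$ differs in $L_1$ from $a_k\chi(x)(p-K_t*p)(x/b_k)$ by at most

$$a_k\|p-m_k\|_\infty\int|K_h(y)|\,\|\chi(\cdot-y)-\chi\|_1\,dy=o(a_k).$$

By (6) and $W_{b_k}\chi\to1$, the bias is $a_k(\|p-K_t*p\|+o(1))$. Lemma 1(i) gives

$$R_n(K,f)\le a_k\big(\|p-K_t*p\|+C\tau+o(1)\big),\qquad C=\|K\|_2\,t^{-1/2}\int\sqrt f.$$

STEP 3. *The error with $L$.* We have $W_{b_k}u_k=a_k(p-m_k)W_{b_k}\chi$. So by (6), $W_{b_k}f=1+a_k(p+e_k)$ with $\|e_k\|\to0$. For every $c>0$,

$$J_n(L,f,cb_k)\ge\|W_{b_k}(f-L_{cb_k}*f)\|\ge a_k\big(\|p-L_c*p\|-(1+\|L\|_1)\|e_k\|\big).$$

Fix $\eta>0$, and use this bound for $c\ge\eta$. For smaller $c$, Lemma 1(ii) gives

$$\inf_{c\le\eta}J_n(L,f,cb_k)\ge a_k\big(\gamma'\tau/\sqrt\eta-o(1)\big),$$

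where $\gamma'>0$ depends only on $L$ and $f$. Combining this with Step 2, we obtain

$$\rho(L,K,f)\ge\frac{\min\{\inf_{c\ge\eta}\|p-L_c*p\|,\ \gamma'\tau/\sqrt\eta\}}{\|p-K_t*p\|+C\tau}.\tag{7}$$

STEP 4. *Passage to measures.* The right side of (7) is norm continuous in $p$ and does not change when a constant is added to $p$. So (7) holds for $p=\Phi_N*\mu$, where $\mu$ is any measure.

For every measure $\nu$ we have $\|\Phi_N*\nu\|\to\|\nu\|$. These functions of $\nu$ are 1-Lipschitz, so the convergence is uniform on the relatively compact set $\{\mu-L_c*\mu:c\ge\eta\}$. Thus (7) holds with $\mu$ in place of $p$. Take $\tau=\eta^{1/4}$ and let $\eta\to0$. □

**5. Proofs of Theorems 1–4.** It remains to bound $\Lambda$ from below. Throughout, $T=T(L)$ is such that $|\hat L(u)|\le1/2$ for $|u|\ge T$, and $\delta_x$ is the unit mass at $x$.

If $K$ is standard, then $\hat K,\hat K'\in L_2$, and hence $\sum_j\hat K(jt)^2<\infty$ for each $t>0$. This has the following consequence.

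(A) *Let $\sigma$ be a measure, and let $(z_j)$ be a bounded, real, even sequence with $z_j(1-\hat K(jt))=\hat\sigma(j)$. Then the $z_j$ are the coefficients of a measure $\mu$ with $\mu-K_t*\mu=\sigma$.*

Indeed, $z_j-\hat\sigma(j)=z_j\hat K(jt)$ is square summable.

PROOF OF THEOREM 1. The upper bound follows from Lemma 2 on taking $1-\hat K(r)$ close to $\kappa$. For the lower bound, fix $\delta\in(0,1)$. By Lemma 4, it is enough to show that for all $\varepsilon<1$ and $L\in\mathcal L_\varepsilon$,

$$\Lambda(L,K)\ge\Theta=_{\rm def}\frac{1-\delta}{1+\delta}\,\frac4{\pi^2\kappa}\log\frac1\varepsilon-C,$$

where $C$ depends only on $K$ and $\delta$. Steps 1–3 construct a test function for each possible ratio $r$ of the two smoothing factors. All constants in these steps depend only on $K$ and $\delta$.

STEP 1. Let $\sum_{j=1}^dq_j\sin jx$ be a Fejér mean of $\operatorname{sign}(\sin x)$ with $q_1\ge4(1-\delta)/\pi$. It is bounded by 1 in absolute value. Choose $r_0>0$ such that $1-\hat K(r)\le\pi/4$ for $0<r<r_0$, and put

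$$Q_r(x)=\frac4\pi\sin x\quad(r<r_0),\qquad Q_r(x)=\sum_{j=1}^d\frac{q_j\sin jx}{1-\hat K(jr)}\quad(r\ge r_0).$$

For every $r>0$, $\|Q_r-K_r*Q_r\|_\infty\le1$. Since $\kappa\ge1$, the coefficient of $\sin x$ in $Q_r$ is at least $4(1-\delta)/(\pi\kappa)$. Since $1-\hat K$ is bounded away from zero on $[r_0,\infty)$, the absolute values of the coefficients of $Q_r$ sum to at most a constant $C_0$.

STEP 2. There is an $\ell\in(0,1)$ such that, for every $w$ with $|w|\le1$ and Lipschitz constant at most $\ell$,

$$\sup_{r>0}\|K_r*(wQ_r)-w\,(K_r*Q_r)\|_\infty\le\delta.\tag{8}$$

To see this, it suffices to bound by $\delta/C_0$ the integrals

$$I=\int K_r(y)\big(w(x-y)-w(x)\big)\sin j(x-y)\,dy,\qquad1\le j\le d.$$

Shifting $y$ by $\pi/j$ reverses the sign of the sine, so

$$|I|\le\|K(\cdot+\pi/(jr))-K\|_1+\pi\ell\|K\|_1/2.$$

This is small enough when $r$ exceeds some $r_1$ and $\ell$ is small. For $r\le r_1$, use $|I|\le\ell r_1\int|yK(y)|\,dy$ and decrease $\ell$ further.

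STEP 3. Put $B=1/\varepsilon$. Let $w$ be the odd function that equals $\min(1,\ell x,\ell(B-x))$ on $[0,B]$ and vanishes beyond $B$. Set $s_r=wQ_r/(1+\delta)$. By (8),

$$\|s_r-K_r*s_r\|_\infty\le1,\qquad|s_r|\le C_0,\qquad s_r(0)=0.$$

The function $Q_r(x)\sin x$ equals half the first coefficient of $Q_r$ plus cosines of nonzero integer frequencies. The integrals of these cosines against $1/x$ over $[1,B]$ are bounded. Also, $w=1$ on $[0,B]$ outside a set of length at most $2/\ell$. Hence

$$\int s_rS=\frac2{\pi(1+\delta)}\int_1^B\frac{Q_r(x)\sin x}x\,dx+O(1)\ge\frac{1-\delta}{1+\delta}\,\frac4{\pi^2\kappa}\log B-O(1).$$

By Parseval's identity, $\|L-S\|_2^2=\int L^2-1/\pi\le\varepsilon/\pi$. Therefore

$$\Big|\int s_r(L-S)\Big|\le C_0\sqrt{2B\varepsilon/\pi}\le C_0.$$

With a suitable $C$, we conclude that $\int s_rL\ge\Theta$ for every $r>0$.

STEP 4. Now fix $\varepsilon$ and $L$. The measure $\sigma=(\delta_0-\delta_\pi)/2$ has norm 1, and its coefficients are 1 at odd $j$ and 0 at even $j$. By (A), there is a measure $\mu_t$ with coefficients $1/(1-\hat K(jt))$ at odd $j$ and 0 at even $j$, and $\mu_t-K_t*\mu_t=\sigma$.

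Let $t\to0$, let $c=c(t)>0$ be arbitrary, and put $\nu=\mu_t-L_c*\mu_t$. It remains to show that $\liminf\|\nu\|\ge\Theta$.

Suppose that $c\ge c_1>0$ along a subsequence. For a fixed odd $j\ge T/c_1$, we then have

$$\|\nu\|\ge|\hat\nu(j)|\ge\frac1{2(1-\hat K(jt))}\to\infty.$$

So we may assume that $c\to0$, and in particular that $cB<\pi/4$. Put $r=t/c$ and

$$s(x)=\sum_{l\in\mathbb Z}(-1)^ls_r\big((x-\pi l)/c\big).$$

Then $s(x+\pi)=-s(x)$, and $s(x)=s_r(x/c)$ for $|x|\le3\pi/4$. Considering $|x|\le\pi/2$, we find that

$$\|s-K_t*s\|_\infty\le1+C_0\int_{|y|\ge\pi/4}|K_t|=1+o(1).$$

Since $\nu-K_t*\nu=\sigma-L_c*\sigma$ and $K$ is symmetric,

$$\int(K_t*s-s)\,d\nu=\int s\,d(L_c*\sigma-\sigma)=\int_{\mathbb R}sL_c=\int s_rL+o(1).$$

The last error term is at most $C_0\int_{|y|\ge3\pi/4}|L_c|$. By Step 3, $(1+o(1))\|\nu\|\ge\Theta-o(1)$. □

PROOF OF THEOREM 2. The upper bound is Lemma 3. For the lower bound, we show that $\Lambda(L,K)\ge2$.

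Fix $\delta>0$. Take $t\in(0,\delta)$ with $\hat K(t)\ne1$, and let $m=\lceil\delta/t\rceil\ge2$. For $N\ge m+2$, define

$$\sigma=\frac1N\sum_{l=1}^N\cos\Big(\frac{2\pi l}N\Big)\delta_{2\pi l/N},\qquad g(x)=\frac{\hat K(t)}{1-\hat K(t)}\cos x+4\cos mx,\qquad\mu=\sigma+g.$$

The coefficients of $\sigma$ are $1/2$ at $j\equiv\pm1\pmod N$ and 0 elsewhere. As $N\to\infty$, $\|\sigma\|\to2/\pi$ and $K_t*\sigma\to\hat K(t)\cos x$ in $L_2$. Thus

$$\|\mu-K_t*\mu\|\to\frac2\pi\big(1+4|1-\hat K(mt)|\big).$$

For $c>0$, put $e=g-L_c*\mu$. Since $e$ is absolutely continuous, $\|\mu-L_c*\mu\|=\|\sigma\|+\|e\|$. If $cm\ge T$, then

$$\|e\|\ge|\hat e(m)|=2|1-\hat L(cm)|\ge1.$$

Otherwise $c\le Tt/\delta$, and

$$2|\hat e(1)|=\Big|1-\frac{1-\hat L(c)}{1-\hat K(t)}\Big|\ge1-\beta,\qquad\beta=\sup_{0<u\le Tt/\delta}\frac{|1-\hat L(u)|}{|1-\hat K(t)|}.$$

Among the frequencies $|j|<m$, only $j=\pm1$ can carry a nonzero coefficient of $e$. So $\Phi_m*e$ is a sinusoid of amplitude $2(1-1/m)|\hat e(1)|$, and its norm is at most $\|e\|$. In both cases, then, $\|e\|\ge(2/\pi)(1-1/m)(1-\beta)$. Letting $N\to\infty$ gives

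$$\Lambda(L,K)\ge\frac{1+(1-1/m)(1-\beta)}{1+4|1-\hat K(mt)|}.$$

Let $t\to0$ through values with $\hat K(t)\ne1$. Then $m\to\infty$ and $mt\to\delta$. For a superkernel, $\beta$ is eventually zero, and in the setting of Remark 2 it tends to zero. Hence $\Lambda(L,K)\ge2/(1+4|1-\hat K(\delta)|)$. Finally let $\delta\to0$. □

PROOF OF THEOREM 3. Let $G$ be the normal kernel and $V=V^1$. Put $K^{(r)}=V+G_r-V*G_r$. The function $1-\hat K^{(r)}=(1-\hat V)(1-\hat G_r)$ is nondecreasing on $[0,\infty)$, so $K^{(r)}\in\mathcal S$. Moreover,

$$\|(K^{(r)})_{1/r}-G\|_1=\|V-V*G_r\|_1\to0\qquad(r\to0).$$

The quantity $\Lambda(L,K)$ does not change when $K$ is rescaled. For fixed $\mu$ and $t$, the denominator in its definition is continuous in $K\in L_1$. By Lemma 4,

$$\sup_{K\in\mathcal S}\rho(L,K,f_E)\ge\liminf_{r\to0}\Lambda(L,K^{(r)})\ge\Lambda(L,G).$$

The two preceding proofs give the required bounds on $\Lambda(L,G)$, with $\kappa=1$. □

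PROOF OF THEOREM 4. Let $t$ be so small that $|\hat K(u)|\le1/2$ for $|u|\ge1/t$, and put $N=\lceil t^{-2}\rceil$. Let $\sigma$ be the measure on the points $2\pi l/(2N+1)$ with $\hat\sigma(j)=1-\hat K(jt)$ for $|j|\le N$. It is not zero.

Apply (A) with $z_j=1$ for $|j|\le N$ and $z_j=\hat\sigma(j)/(1-\hat K(jt))$ otherwise. The resulting measure satisfies $\mu-K_t*\mu=\sigma$. Since $\sigma$ is singular,

$$\|\mu-L_c*\mu\|=\|\sigma\|+\|K_t*\mu-L_c*\mu\|\ge\|\sigma\|+\max_{|j|\le N}|\hat K(jt)-\hat L(jc)|.$$

Suppose that $\Lambda(L,K)\le1$. Then for each small $t$ there is a $c$ for which this maximum is at most $t$. Let $t\to0$ along a sequence with $c/t\to\lambda\in[0,\infty]$. Taking $j=\lceil u/t\rceil$ gives $\hat K(u)=\hat L(\lambda u)$ for every $u\ne0$.

The value $\lambda=0$ would give $\hat K\equiv1$, and $\lambda=\infty$ would give $\hat K=0$ off the origin. Both are impossible, so $L=K_{1/\lambda}$, contrary to the hypothesis. Thus $\Lambda(L,K)>1$, and Lemma 4 applies. □

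**6. Losses at all large sample sizes.** The preceding lower bounds were obtained along sparse sequences of sample sizes, for specially constructed densities. The next theorem has neither feature, although its constants are smaller. The duality argument in part (i) is of the type used in minimax linear estimation; see Zhao (1997).

THEOREM 5. (i) *Let $f(x)=(1-|x|)_+$ and $K(x)=\frac34(1-x^2)_+$. Let $L$ be a bounded kernel with $1-\hat L(t)=o(t^2)$ as $t\to0$, for example any bounded superkernel. Then*

$$\liminf_{n\to\infty}\frac{R_n(L,f)}{R_n(K,f)}\ge\Big(\frac{6144}{5041}\Big)^{1/5}>1.04.$$

(ii) *Let $f$ be the decreasing density $2/(x\log^2x)$ on $(0,e^{-2})$. Let $K,L\in M$ be bounded kernels with $K\ge0$. Then*

$$\lim_{n\to\infty}\frac{R_n(L,f)}{R_n(K,f)}=\frac{1+\|L\|_1}2.$$

*If $L\in\mathcal L_\varepsilon$, this limit is at least $(2/\pi^2)\log(1/\varepsilon)-C$, where $C$ is universal.*

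PROOF. (i) By Lemma 1(iii), we need only consider $h\to0$ with $nh\to\infty$. At each $x$, $\sqrt{nh}$ times the centered estimate with kernel $L$ has bounded variance and is asymptotically normal with variance $f(x)\int L^2$. The same holds for $K$. Put $A=\sqrt{2/\pi}\int\sqrt f$.

The second derivative of $f$ is $\sum_zw_z\delta_z$, with weights $1,-2,1$ at $z=-1,0,1$. Taylor's formula and dominated convergence give

$$J_n(K,f,h)\le4\beta_Kh^2+\frac{A\|K\|_2+o(1)}{\sqrt{nh}},\qquad\beta_K=\frac1{10}.\tag{9}$$

To bound the bias $b=f-L_h*f$ from below, let

$$g(x)=1-4x^2\quad(|x|\le1/4),\qquad g(x)=\tfrac43(1-|x|)_+^2\quad(|x|>1/4).$$

Then $g$ is continuously differentiable, $\int g^2=71/120$ and $|g''+8/3|\le16/3$. Define $\lambda$ by $\sqrt\lambda\,\|g\|_2\|L\|_2=4/5$. Let $\zeta$ be a smooth function with values in $[0,1]$ that is supported in $[-1,1]$ and equals 1 near zero. For small $h$, the function

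$$\psi_z(x)=g''\Big(\frac{x-z}{\lambda h}\Big)+\frac83\zeta\Big(\frac{x-z}{\sqrt h}\Big)$$

is bounded by $16/3$ in absolute value and vanishes for $|x-z|>\sqrt h$.

Since $|\hat b(t)|\le4|1-\hat L(ht)|/t^2$, the contribution of $\zeta$ to $\int\psi_zb$ is at most a constant times

$$h^2\int|\hat\zeta(v)|\,\frac{|1-\hat L(v\sqrt h)|}{hv^2}\,dv=o(h^2).$$

Integrating the other term twice by parts, we get

$$\int\psi_zb=\lambda^2h^2w_z\Big(1-\int g(y/\lambda)L(y)\,dy\Big)+o(h^2).$$

By the Cauchy–Schwarz inequality, the expression in parentheses is at least $1/5$. So the three intervals $|x-z|\le\sqrt h$ contribute at least $(4\beta_L-o(1))h^2$ to $J_n(L,f,h)$, where $\beta_L=3\lambda^2/80$.

Off these intervals we use the normal limit and Fatou's lemma. A shift can only increase the mean absolute value of a centered normal variable, so

$$J_n(L,f,h)\ge(1-o(1))\Big(4\beta_Lh^2+\frac{A\|L\|_2}{\sqrt{nh}}\Big).\tag{10}$$

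Minimizing (9) and (10) over $h$ shows that the fifth power of the limit infimum is at least

$$\frac{\beta_L\|L\|_2^4}{\beta_K\|K\|_2^4}=\frac{(3/80)(4/5)^4(120/71)^2}{(1/10)(3/5)^2}=\frac{6144}{5041}.$$

(ii) Split $f$ at $x=h$, where $h\to0$. The left part has mass $m_h=2/\log(1/h)$. The right part has total variation $2f(h)$ as a function, so its bias is at most $2hf(h)\int|xL|=O(m_h^2)$.

After normalization and dilation by $1/h$, the left part becomes a density $g^{(h)}$ that converges weakly to $\delta_0$. Hence $L*g^{(h)}\to L$ in $L_1$, and $\|g^{(h)}-L*g^{(h)}\|_1\to1+\|L\|_1$. The bias of $f$ is thus asymptotic to $(1+\|L\|_1)m_h$.

The choice $h=n^{-1}\log^4n$ makes the variation $O(\log^{-2}n)$. By Lemma 1(iii), a nearly optimal $h$ tends to zero and eventually exceeds $1/n$. Therefore

$$R_n(L,f)\sim\frac{2(1+\|L\|_1)}{\log n},$$

and the same formula holds for $K$, with $\|K\|_1=1$. For $L\in\mathcal L_\varepsilon$, the bound $\|L-S\|_2^2\le\varepsilon/\pi$ gives

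$$\|L\|_1\ge\int_{|x|\le1/\varepsilon}|S|-\sqrt{2/\pi}\ge\frac4{\pi^2}\log\frac1\varepsilon-O(1).\qquad\square$$

**7. Choice of the tails.** By Lemma 2, the kernel $V^{\varepsilon/2}$ attains the first-order optimum in Theorem 1 for every choice of $\theta$. Within this family, then, only the width of the tails matters to first order. Halving the width halves the bound $\varepsilon$ on $\pi\int L^2-1$, and adds $(4/\pi^2)\log2\approx0.28$ to the leading term of the price against the normal kernel.

We have not found the best superkernel for a fixed, moderate $\varepsilon$. We also do not know the exact values in Theorems 1 and 2 when the limit supremum is replaced by a limit infimum. For that question, Theorem 5 gives only lower bounds.
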